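\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\MAR}{\mathrm{MAR}}

\begin{document}

\title{A Short Proof of the Sharp Condition for Generalized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) searches for the support of a $K$-sparse signal by selecting $N$ indices at a time. Wen, Zhou, Li and Tang proved that each iteration finds a new correct index if the restricted isometry constant satisfies $\delta_{NK+1}<1/\sqrt{K/N+1}$ and the signal-to-noise ratio (SNR) exceeds an explicit threshold. We derive their theorem from the definition of that constant, the triangle inequality and the Cauchy--Schwarz inequality in the plane. The argument needs neither the tuned quadratic identity behind the earlier proofs nor estimates for projected matrices, and it treats signal and noise together. It also lowers the factor $2$ in the SNR threshold to $1+1/N$, which is the best possible factor for each $N$.
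\end{abstract}

\section{Introduction}

Compressed sensing concerns measurements of the form
\begin{equation}\label{e:model}
\y=\A\x+\vv,
\end{equation}
in which $\A\in\mathbb{R}^{m\times n}$ is known, $\vv$ is noise, and the unknown $\x\neq\0$ is $K$-sparse, meaning that its support $\Omega$ has at most $K$ elements. Recovery guarantees are often phrased through the restricted isometry property (RIP) \cite{CanT05}. The restricted isometry constant (RIC) $\delta_L$ is the least $\delta\geq0$ for which every $L$-sparse $\uu$ obeys
\begin{equation}\label{e:RIP}
(1-\delta)\|\uu\|_2^2\leq\|\A\uu\|_2^2\leq(1+\delta)\|\uu\|_2^2.
\end{equation}

Generalized orthogonal matching pursuit (gOMP) \cite{WanKS12,LiuT12} alternates a greedy choice of $N$ columns with a least squares fit; see Algorithm~\ref{a:gOMP}. The case $N=1$ is orthogonal matching pursuit (OMP) \cite{TroG07}.

\begin{algorithm}[h!]
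\caption{gOMP}\label{a:gOMP}
Input: $\y$, $\A$, $K$, an integer $1\leq N\leq n$, a tolerance $\epsilon\geq0$.\\
Start from $j=0$, $S_0=\emptyset$, $\hat{\x}^0=\0$, $\rr^0=\y$.
\begin{algorithmic}[1]
\WHILE{$j<K$ and $\|\rr^j\|_2>\epsilon$}
\STATE Let $W$ index $N$ entries of $\A^T\rr^j$ of largest absolute value, with ties broken arbitrarily.
\STATE Put $S_{j+1}=S_j\cup W$.
\STATE Let $\hat{\x}^{j+1}$ minimize $\|\y-\A\uu\|_2$ over all $\uu\in\mathbb{R}^n$ supported in $S_{j+1}$.
\STATE Put $\rr^{j+1}=\y-\A\hat{\x}^{j+1}$ and increase $j$ by one.
\ENDWHILE
\end{algorithmic}
Output: $S_j$ and $\hat{\x}^j$.
\end{algorithm}

For $\vv=\0$, recovery within $K$ iterations was proved under $\delta_{NK}<1/(\sqrt{K/N}+3)$ in \cite{WanKS12} and under $\delta_{NK+1}<1/(\sqrt{K/N}+1)$ in \cite{SatDC13}. Mo \cite{Mo15} found the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ for OMP. Its extension $\delta_{NK+1}<1/\sqrt{K/N+1}$ is due to Wen, Zhou, Li and Tang \cite{WenZLT16} and to Chen and Ge \cite{CheG16}. The latter authors also showed that the first iteration can miss $\Omega$ when equality holds.

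Both papers cover noisy data as well, as does \cite{WenZWTM15} for OMP. The noise condition was later refined for OMP in \cite{LiuFL17} and for block OMP in \cite{LiW18}. Following \cite{Wan15}, the theorem of \cite{WenZLT16} is stated in terms of the signal-to-noise ratio and the minimum-to-average ratio,
\begin{equation}\label{e:SNR}
\SNR=\frac{\|\A\x\|_2^2}{\|\vv\|_2^2},\qquad
\MAR=\frac{Kx_{\min}^2}{\|\x\|_2^2},
\end{equation}
where $x_{\min}=\min_{i\in\Omega}|x_i|$, and $\SNR=+\infty$ if $\vv=\0$.

The proofs in \cite{Mo15,WenZWTM15,WenZLT16,CheG16} all rest on an identity of Mo. It expresses a combination of correlations as the difference of the squared norms of two test vectors, which depend on a specially chosen parameter. In \cite{WenZLT16} the identity is combined with a sign vector, an RIP estimate for projected matrices and a separate analysis of the noise.

The purpose of this paper is to prove the theorem of \cite{WenZLT16} without these devices. We show that an iteration can miss $\Omega$ only if the correlation vector $\A^T\rr^j$ is far from the error $\x-\hat{\x}^j$, whereas the RIP keeps these two vectors close. This has the following benefits.
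\begin{itemize}
\item The core of the proof is the three-line estimate \eqref{e:chain}, and no outside result is needed beyond elementary linear algebra.
\item The constant $\sqrt{K/N+1}$ is explained: it is the length of the vector $(1,\sqrt{K/N})$.
\item The SNR threshold is that of \cite{WenZLT16} multiplied by $(N+1)/(2N)$, so it is the same for $N=1$ and smaller for $N\geq2$.
\end{itemize}

Section~\ref{s:lemmas} fixes notation and recasts the RIP. Section~\ref{s:main} contains the results, Section~\ref{s:ex} an extremal example, and Section~\ref{s:con} a summary. The main theorem is proved in two short appendices.

\section{Notation and a Useful Lemma}\label{s:lemmas}

\subsection{Notation}
For an index set $T$ with $|T|$ elements, $\uu_T$ consists of the entries of $\uu$, and $\A_T$ of the columns of $\A$, with indices in $T$. For matrices, $\|\cdot\|_2$ is the spectral norm, and $\I$ is the identity. Iteration $j+1$ of gOMP is the one that passes from $S_j$ to $S_{j+1}$. We use without comment that $|S_j|\leq Nj$ and that $\delta_L$ is nondecreasing in $L$, both of which are immediate from the definitions.

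\subsection{A useful lemma}
We need the RIP in the following standard form (see, e.g., \cite{Fou11,SonXL13}).

\begin{lemma}\label{l:rip}
If $\z$ is supported in $T$ and $\delta\geq\delta_{|T|}$, then
\[
\big\|\big(\A^T(\A\z+\vv)-\z\big)_T\big\|_2
\leq\delta\|\z\|_2+\sqrt{1+\delta}\,\|\vv\|_2.
\]
\end{lemma}

\begin{IEEEproof}
The vector on the left is $(\A_T^T\A_T-\I)\z_T+\A_T^T\vv$. By \eqref{e:RIP}, the eigenvalues of the symmetric matrix $\A_T^T\A_T$ lie in $[1-\delta,1+\delta]$. Hence $\|\A_T^T\A_T-\I\|_2\leq\delta$ and $\|\A_T^T\|_2\leq\sqrt{1+\delta}$.
\end{IEEEproof}

\section{Main Results}\label{s:main}

The key lemma describes what must happen at an unsuccessful iteration.

\begin{lemma}\label{l:main}
Suppose that $s=|\Omega\setminus S_j|\geq1$ and that iteration $j+1$ selects no index of $\Omega\setminus S_j$. Then, for any $\delta\geq\delta_{N(j+1)+s}$, the error $\z=\x-\hat{\x}^j$ satisfies
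\begin{equation}\label{e:main}
\|\z\|_2\leq\sqrt{1+s/N}\,\big(\delta\|\z\|_2+\sqrt{1+\delta}\,\|\vv\|_2\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:main}.
\end{IEEEproof}

Since $\z\neq\0$, for $\vv=\0$ inequality \eqref{e:main} reads $\delta\geq1/\sqrt{1+s/N}$, which is already the sharp bound.

\begin{remark}
The ingredients of Lemma~\ref{l:main} have precedents. Davenport and Wakin \cite{DavW10} analyze OMP by viewing the correlations as a perturbation of the signal. Satpathi, Das and Chakraborty \cite[Theorem~2]{SatDC13} compare the $\ell_2$ norms of the correlations on $\Omega\cup S_j$ and on $N$ wrong indices, as we do. They apply the RIP to the two sets separately, which gives the constant $1+\sqrt{K/N}$. Estimating the perturbation on two disjoint sets at once is an idea from Foucart's analysis of hard thresholding pursuit \cite{Fou11}. Song, Xia and Liu \cite[Lemma~6]{SonXL13} combine it with the orthogonality of the residual to study subspace pursuit. There the two sets have equal weight and the constant is $\sqrt2$. Our contribution is the observation that the weights $1$ and $\sqrt{s/N}$ give the whole of the sharp theorem for gOMP, noise included.
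\end{remark}

Lemma~\ref{l:main} leads directly to the main theorem.

\begin{theorem}\label{t:kstep}
Let $0\leq k\leq|\Omega|-1$ be an integer and put $\delta=\delta_{N(k+1)+|\Omega|-k}$. Assume that
\begin{equation}\label{e:delta}
\delta<\frac{1}{\sqrt{|\Omega|/N+1}}
\end{equation}
and
\begin{equation}\label{e:SNRld}
\sqrt{\SNR}>\frac{\sqrt{(1+1/N)K}\,(1+\delta)}
{(1-\sqrt{|\Omega|/N+1}\,\delta)\sqrt{\MAR}}.
\end{equation}
Then each of the first $k+1$ iterations of gOMP selects a new index of $\Omega$, as long as some index of $\Omega$ remains unselected and the algorithm has not stopped.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:kstep}.
\end{IEEEproof}

\begin{remark}
Theorem~1 of \cite{WenZLT16} is this statement with $2$ in place of $1+1/N$ and with the further assumption $N(k+1)+|\Omega|-k\leq m$. It follows because $1+1/N\leq2$. As in \cite{WenZLT16}, we need neither $N\leq K$ nor normalized columns.
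\end{remark}

The largest admissible $k$ gives a guarantee for the entire run.

\begin{theorem}\label{t:main1}
Assume that
\begin{equation}\label{e:delta2}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}}
\end{equation}
and that \eqref{e:SNRld} holds with $\delta=\delta_{NK+1}$. If gOMP stops after $j$ iterations, then $|\Omega\cap S_j|\geq\min\{j,|\Omega|\}$. In particular, $\Omega\subseteq S_K$ if it performs $K$ iterations.
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{t:kstep} with $k=|\Omega|-1$. Its hypotheses hold because $|\Omega|\leq K$, $\delta_{N|\Omega|+1}\leq\delta_{NK+1}$, and the right side of \eqref{e:SNRld} increases with $\delta$ in the range \eqref{e:delta}.
\end{IEEEproof}

This contains \cite[Theorem~2]{WenZLT16} and, for $N=1$, \cite[Corollary~1]{WenZLT16}. A sufficiently small tolerance also prevents a premature stop.

\begin{theorem}\label{t:main2}
In addition to the hypotheses of Theorem~\ref{t:main1}, assume that
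\begin{equation}\label{e:eps}
\epsilon+\|\vv\|_2<\sqrt{1-\delta_{NK+1}}\;x_{\min}.
\end{equation}
Then the set returned by gOMP contains $\Omega$. If $\vv=\0$, the vector returned is $\x$.
\end{theorem}

\begin{IEEEproof}
Let gOMP stop after $j$ iterations, and suppose that $\Omega\not\subseteq S_j$. Theorem~\ref{t:main1} gives $j\leq|\Omega\cap S_j|<K$, so the reason for stopping is $\|\rr^j\|_2\leq\epsilon$. The vector $\z=\x-\hat{\x}^j$ has at most $Nj+K-j\leq NK$ nonzero entries, and $\|\z\|_2\geq x_{\min}$. Therefore
\[
\sqrt{1-\delta_{NK+1}}\;x_{\min}\leq\|\A\z\|_2=\|\rr^j-\vv\|_2\leq\epsilon+\|\vv\|_2,
\]
contrary to \eqref{e:eps}. Thus $\Omega\subseteq S_j$. If $\vv=\0$, then $\x$ solves the last least squares problem. It is the only solution, since $|S_j|\leq NK$ and $\delta_{NK}<1$.
\end{IEEEproof}

\begin{remark}
For $\vv=\0$ and $\epsilon=0$, condition \eqref{e:delta2} implies all the other hypotheses, and we obtain exact recovery within $K$ iterations. This is \cite[Theorem~3]{WenZLT16}, whose proof likewise takes early stopping to mean a zero residual. Some bound on $\epsilon$ is unavoidable, since gOMP returns $\0$ when $\epsilon\geq\|\y\|_2$.
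\end{remark}

\section{An Extremal Example}\label{s:ex}

The factor $1+1/N$ can be tested by an exact computation. Take $K=qN+1$ with an integer $q\geq0$, let $\A$ be the identity matrix of order $NK+1\geq K+N$, and let $\epsilon=0$. Let $\x$ equal $1$ on $\Omega=\{1,\ldots,K\}$. Let $v_K=-N/(N+1)$ and $v_{K+1}=\cdots=v_{K+N}=1/(N+1)$, with all other entries of $\vv$ zero.

All RICs vanish, $\MAR=1$ and $\|\vv\|_2^2=N/(N+1)$. Hence $\SNR=(1+1/N)K$, and the two sides of \eqref{e:SNRld} are equal. The first $q$ iterations select $1,\ldots,K-1$. The residual then equals $1/(N+1)$ at the indices $K,\ldots,K+N$ and vanishes elsewhere. Iteration $q+1\leq K$ may therefore select $K+1,\ldots,K+N$ and miss $\Omega$. So, for each $N$, Theorem~\ref{t:kstep} becomes false if $1+1/N$ is replaced by a smaller constant. We do not claim that \eqref{e:SNRld} is optimal at each fixed $\delta>0$.

\section{Conclusion}\label{s:con}

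The condition $\delta_{NK+1}<1/\sqrt{K/N+1}$ for gOMP follows from a single comparison between the correlation vector and the current error. This comparison gives all three theorems of \cite{WenZLT16}, and it replaces the factor $2$ in their SNR threshold by the optimal factor $1+1/N$.

\appendices

\section{Proof of Lemma \ref{l:main}}\label{ap:main}

Let $W$ be the set selected in iteration $j+1$, and put
\[
U=\Omega\cup S_j,\quad V=W\setminus S_j,\quad
\g=\A^T\rr^j,\quad \e=\g-\z.
\]
By hypothesis, $U$ and $V$ are disjoint. Since $\z$ is supported in $U$, we have $\g_V=\e_V$.

None of the $s$ indices $i\in\Omega\setminus S_j$ was selected, so each satisfies $g_i^2\leq\|\g_W\|_2^2/N$. Moreover, $\g$ vanishes on $S_j$ by the normal equations of the least squares step. Hence
\[
\|\g_U\|_2^2\leq\frac sN\|\g_W\|_2^2=\frac sN\|\g_V\|_2^2=\frac sN\|\e_V\|_2^2.
\]
The triangle and Cauchy--Schwarz inequalities now give
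\begin{align}
\|\z\|_2&=\|\g_U-\e_U\|_2\nonumber\\
&\leq\|\e_U\|_2+\sqrt{s/N}\,\|\e_V\|_2\nonumber\\
&\leq\sqrt{1+s/N}\,\|\e_{U\cup V}\|_2.\label{e:chain}
\end{align}
As $\rr^j=\A\z+\vv$ and $|U\cup V|\leq N(j+1)+s$, Lemma~\ref{l:rip} with $T=U\cup V$ turns \eqref{e:chain} into \eqref{e:main}. \hfill$\Box$

\section{Proof of Theorem \ref{t:kstep}}\label{ap:kstep}

Put $\gamma=1-\sqrt{|\Omega|/N+1}\,\delta$, which is positive by \eqref{e:delta}. If $\vv\neq\0$, then \eqref{e:SNR} and $\|\A\x\|_2^2\leq(1+\delta)\|\x\|_2^2$ give $\SNR\cdot\MAR\leq K(1+\delta)x_{\min}^2/\|\vv\|_2^2$. Thus \eqref{e:SNRld} implies
\begin{equation}\label{e:xmin}
\gamma\,x_{\min}>\sqrt{(1+1/N)(1+\delta)}\,\|\vv\|_2,
\end{equation}
and this is also true if $\vv=\0$.

Suppose that the conclusion fails for the first time at iteration $j+1\leq k+1$. Each earlier iteration found a new index of $\Omega$, so $s=|\Omega\setminus S_j|$ satisfies $1\leq s\leq|\Omega|-j$, and
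\[
N(j+1)+s\leq N+(N-1)j+|\Omega|\leq N(k+1)+|\Omega|-k.
\]
Lemma~\ref{l:main} therefore applies with our $\delta$. Since $\z=\x-\hat{\x}^j$ agrees with $\x$ on $\Omega\setminus S_j$, and $s\leq|\Omega|$, it yields
\[
\gamma\sqrt{s}\,x_{\min}\leq\gamma\|\z\|_2\leq\sqrt{(1+s/N)(1+\delta)}\,\|\vv\|_2.
\]
Dividing by $\sqrt s$ and using $1/s\leq1$ contradicts \eqref{e:xmin}. \hfill$\Box$

\end{document}
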